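\documentclass[final]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{problem}{Problem}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\chr}{\mathrm{chr}}
\newcommand{\flip}{\mathsf{f}}
\newcommand{\test}{\mathsf{t}}

\title{Replacing reactive plans of uniformly bounded width by automata of polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller for a finite alternating transition system may keep its memory in a reactive plan, which reads the states of the system, or in a finite automaton, which reads only the observations. In game theory these are called general and chromatic memory. Replacing a plan by an automaton is known to cost exponentially many states in the worst case. This paper considers specifications for which $k$ plan states per system state suffice on every finite system. We prove that, on a system with $n$ states, an automaton with $(n+1)^k$ states then suffices, and one with $kn+1$ states if the specification is a safety property. Conversely, for every $d$ there is a prefix-independent specification over a finite alphabet which has such a bound $k$ and requires $\Omega(n^d)$ automaton states. There is also a safety specification which requires $\Omega(n)$ states although $k=2$ for both it and its complement. These examples solve three open problems of Kozachinskiy.
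\end{abstract}

\section{Introduction}
Finite abstractions reduce the formal design of a control system to a game on a finite graph. For systems with disturbance inputs, Pola and Tabuada take alternating transition systems as abstractions~\cite{PT}. A controller for a temporal specification usually needs memory, and there are two standard ways to supply it. One is to compose the system with an automaton that reads its observations, as in~\cite{KB,TP}. The other is a reactive plan in the sense of Kabanza et al.~\cite{KBS}, which attaches several plan states to each state of the system and updates them by reading the states themselves.

Zhang, Zhu and Yang~\cite{ZZY} use both. Their algorithm searches for a reactive plan, and their completeness proof for total LTL$_{-X}$ formulas extracts such a plan from the product with a deterministic B\"uchi automaton. (For arbitrary formulas, the existence of a finite plan follows from the B\"uchi--Landweber theorem~\cite{BL}.) Passing from automata to plans is cheap: a memoryless strategy on the product with a $k$-state automaton is a plan with $k$ plan states per state. This paper studies the opposite direction, that is, how much is lost by designing controllers through a product.

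In game theory the two kinds of memory are called \emph{chromatic} and \emph{general}. The characterizations of finite-memory determinacy in~\cite{BLORV,BRV} concern chromatic memory. Kopczy\'nski asked whether the two requirements coincide~\cite{Kop}, and Casares showed that they do not~\cite{Cas}. Le Roux proved that finite general memory on a finite graph can be made chromatic~\cite{LR}. Kozachinskiy showed that $(k+1)^n$ states suffice for this, where $n$ is the number of vertices and $k$ the general memory, and that exponentially many are needed for suitable specifications depending on the graph~\cite{Koz1}. He also found a single specification with general memory 2 and unbounded chromatic memory on finite graphs~\cite{Koz2}. He asked whether such a separation is possible for a safety specification, for a prefix-independent one, or for one whose complement also has bounded general memory.

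Say that a specification has \emph{plan width} at most $k$ if $k$ plan states per state suffice on every finite system in which it can be enforced. We prove the following for systems with $n$ states, where the automaton may depend on the system.

(1) Plan width $k$ implies that automata with $(n+1)^k$ states suffice (Theorem~\ref{th:upper}). Nothing else is assumed about the specification. Thus $n$ and $k$ exchange their places in Kozachinskiy's bound.

(2) No fixed degree is enough. For every $d$, some prefix-independent specification of finite plan width requires $\Omega(n^d)$ states (Theorem~\ref{th:degree}).

(3) For safety specifications of plan width $k$, $kn+1$ states suffice (Theorem~\ref{th:safety}). The linear order is attained by a safety specification which, like its complement, has plan width 2 (Theorem~\ref{th:ladder}).

The examples solve Kozachinskiy's three problems. They also give, over a finite alphabet, the separation on infinite graphs asked for in~\cite{Koz2} and in~\cite[Remark~2.1]{BRV}.

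Section~2 states the problem, and Section~3 recalls Kozachinskiy's results. Section~4 constructs the automata, and Section~5 proves the lower bounds. Section~6 lists the remaining questions. One lemma is proved in the appendix.

\section{Alternating transition system and memory problem}
We begin with notation. We write $\mathbb{N}_0$ for the non-negative integers, and $X^+$ and $X^\omega$ for the non-empty finite words and the infinite words over $X$. For a word $s$, the symbols $s[i]$, $s[end]$ and $s[i,j]$ denote its $i$-th letter, its last letter and its factor from position $i$ to position $j$. Throughout, $\Sigma$ is a finite alphabet, for instance the set of valuations of some atomic propositions.

\begin{definition}
An alternating transition system is a tuple $T=(Q,A,B,\longrightarrow,\Sigma,H)$ with states $Q$, control labels $A$, disturbance labels $B$, transitions $\longrightarrow\,\subseteq Q\times A\times B\times Q$ and observation function $H:Q\to\Sigma$. It is finite if $Q$, $A$ and $B$ are finite. We put
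\[
\Post(q,a)=\{q' : q\xrightarrow{a,b}q'\text{ for some }b\in B\}
\]
and assume, except in the appendix, that these sets are non-empty.
\end{definition}

Only the sets $\Post(q,a)$ matter below. So we describe a system by listing, for each state, one or more \emph{options} together with their successor sets. Options may be repeated to obtain a common set $A$. The \emph{trace} of a sequence of states is its image under $H$.

A control strategy is a function $f:Q^+\to A$. An \emph{outcome} of $f$ from $q$ is a sequence $\sigma\in Q^\omega$ with $\sigma[1]=q$ and $\sigma[i+1]\in\Post(\sigma[i],f(\sigma[1,i]))$ for all $i$. Its prefixes are called finite outcomes. A \emph{specification} is any set $W\subseteq\Sigma^\omega$, and $f$ \emph{enforces} $W$ from $q$ if the traces of all its outcomes from $q$ lie in $W$. We call $W$ a \emph{safety} specification if it is topologically closed. We call it \emph{prefix-independent} if adding or deleting a finite prefix does not affect membership.

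The next notion is the reactive plan of~\cite{KBS}, in the simplified form used in~\cite{ZZY}.

\begin{definition}
A reactive plan for $T$ is a set of plan states. Each plan state $r$ lies over a state $q\in Q$ and carries an option $a$ and a set $N(r)$ of successors, consisting of exactly one plan state over each element of $\Post(q,a)$. The observation of $r$ is $H(q)$. We say that $r$ satisfies $W$ if every infinite path from $r$ has its trace in $W$. The width of the plan is the largest number of plan states over one state.
\end{definition}

\begin{definition}
The specification $W$ has plan width at most $k$ if, for every finite system and every state $q$ from which $W$ can be enforced, some plan of width at most $k$ has a plan state over $q$ satisfying $W$. A plan which serves all such states $q$ of a system at once is called uniform.
\end{definition}

\begin{definition}\label{def:chr}
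A memory automaton is a triple $(M,m_1,\mu)$ with $M$ finite, $m_1\in M$ and $\mu:M\times\Sigma\to M$. A strategy $f$ is based on it if there is a function $g:Q\times M\to A$ such that
\[
f(q_1\cdots q_t)=g(q_t,m_t),\qquad\text{where } m_{i+1}=\mu(m_i,H(q_{i+1})).
\]
We denote by $\chr_W(n)$ the least number $N$ with the following property. Whenever $W$ can be enforced from a state of a finite system with at most $n$ states, it can be enforced from there by a strategy based on a memory automaton with at most $N$ states.
\end{definition}

We will also use partial functions $\mu$ that are defined along all outcomes. They can be completed arbitrarily without adding states.

\begin{problem}\label{problem}
Given a specification $W$ of finite plan width, how fast can $\chr_W(n)$ grow?
\end{problem}

\section{Kozachinskiy's results on general and chromatic memory}
Earlier work is phrased in terms of \emph{arenas}. An arena is a graph without dead ends, whose edges are coloured by $\Sigma$ and whose vertices are divided between the controller and the opponent. A general memory is updated by reading edges, and a chromatic memory by reading only their colours. A strategy is optimal if it wins from every vertex from which the controller can win. Following~\cite{Koz2}, $\mathrm{GenMem}(W)$ and $\mathrm{ChrMem}(W)$ are the least numbers of memory states of the two kinds that suffice for optimal strategies in all finite arenas.

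\begin{theorem}\cite{Koz1,Koz2}
(1) A winning strategy with $k$ states of general memory in an arena with $n$ vertices can be replaced by one with $(k+1)^n$ states of chromatic memory. For all $k$ and $n$, there are a specification and an arena with $n+O(1)$ vertices for which $k^n$ states are necessary.

(2) Some specification $W$ over a finite alphabet has $\mathrm{GenMem}(W)=2$ and $\mathrm{ChrMem}(W)=\infty$.
\end{theorem}

Problems 1, 2 and 3 of~\cite{Koz2} ask for $W$ with $\mathrm{GenMem}(W)<\infty=\mathrm{ChrMem}(W)$ such that, respectively, $W$ is a safety specification, $W$ is prefix-independent, and $\mathrm{GenMem}(\Sigma^\omega\setminus W)<\infty$.

The next lemma transfers our examples to arenas. A system is \emph{turn-based} if each state has either a single option, or only options with a single successor.

\begin{lemma}\label{lem:arena}
Suppose that $\Sigma$ has a letter $?$ such that $?\alpha\in W$ if and only if $\alpha\in W$.

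(1) If $W$ has uniform plans of width at most $k$ in all finite systems, then $\mathrm{GenMem}(W)\leq k|\Sigma|+1$. If it has them in all systems, this amount of general memory suffices in all arenas, finite or not.

(2) If finite turn-based systems require arbitrarily large memory automata for $W$, then $\mathrm{ChrMem}(W)=\infty$.
\end{lemma}
\begin{proof}
(1) Given an arena, take the system whose states are the pairs $(v,c)$ of a vertex and a letter, with observation $c$. An edge from $v$ to $v'$ of colour $c'$ leads from $(v,c)$ to $(v',c')$, and the owner of $v$ chooses the edge. A uniform plan is executed in the arena by storing the last colour and the index of the current plan state. One further memory state stands, at each winning vertex $v$, for a plan state over $(v,?)$ satisfying $W$.

(2) Colouring each transition by the observation of its target turns a turn-based system into an arena. The chromatic strategies of this arena are those of Definition~\ref{def:chr}. \qquad
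\end{proof}

\section{Control strategy based on an automaton of polynomial size}
The exponential bound of~\cite{Koz1} comes from a subset construction. The automaton follows plan states that are compatible with the observations, and K\"onig's lemma gives correctness. We will modify the system so that $k$ plan states can always stand for all the others. The modification is related to the choice arenas used by Ohlmann~\cite{Ohl} and by Casares and Ohlmann~\cite{CO1} to build monotone graphs.

Fix a specification $W$ of plan width at most $k$, a finite system $T$ with $n$ states, and a state $q_0$ from which $W$ can be enforced. Let $a_0$ be the first label chosen by some enforcing strategy.

\begin{definition}
A block is a non-empty set $X\subseteq Q\times A$ such that all states occurring in $X$ have the same observation. It covers $q$ if $(q,a)\in X$ for some $a$. We put $\Post(X)=\bigcup_{(q,a)\in X}\Post(q,a)$.

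Let $\mathcal F$ be a family of blocks such that every state is covered by some member. The system $T_{\mathcal F}$ has the states of $T$ and a new state $\iota$ with observation $H(q_0)$. The only option at $\iota$ is the block $\{(q_0,a_0)\}$. The options at $q\in Q$ are the members of $\mathcal F$ that cover $q$. The successor set of an option $X$ is $\Post(X)$. We call $\mathcal F$ winning if $W$ can be enforced in $T_{\mathcal F}$ from $\iota$.
\end{definition}

The family of all singletons is winning. Among the finitely many winning families, fix one for which the sequence $(\nu_1,\nu_2,\ldots)$ is lexicographically least, where $\nu_i$ is the number of its blocks of size $i$. Call it $\mathcal F$.

By the assumption on $W$, the system $T_{\mathcal F}$ has a plan $R$ of width at most $k$ with a plan state $r_0$ over $\iota$ that satisfies $W$. Since $\iota$ has no incoming transition, we may delete the other plan states over $\iota$. Then $R$ has at most $kn$ plan states besides $r_0$. We write $X(r)$ for the block chosen at $r$.

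\begin{lemma}\label{lem:antichain}
For each $c\in\Sigma$, the blocks $X(r)$, where $r\neq r_0$ has observation $c$, contain no antichain of size $k+1$ under inclusion.
\end{lemma}
\begin{proof}
Suppose that $\mathcal A$ is such an antichain, and let $C=\{r\neq r_0:X(r)\in\mathcal A\}$. We define a system $T^*$ whose states are the plan states of $R$ and a new state $*$ with observation $c$. Put
\[
N^*(r)=\begin{cases}N(r)\cup\{*\}&\text{if }N(r)\cap C\neq\emptyset,\\ N(r)&\text{otherwise.}\end{cases}
\]
A state $r$ has one option, with successor set $N^*(r)$. The options at $*$ are the elements $r\in C$, again with successor set $N^*(r)$.

The controller can enforce $W$ in $T^*$ from $r_0$. Whenever $*$ is reached as an element of $N^*(r)$, it chooses an option in $N(r)\cap C$. Replacing each occurrence of $*$ by the chosen option turns an outcome into a path of $R$ with the same trace.

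Hence $T^*$ has a plan $K$ of width at most $k$ with a plan state $\kappa_1$ over $r_0$ that satisfies $W$. For a plan state $\kappa$ of $K$, define $\rho(\kappa)\in R$ as follows. If $\kappa$ lies over $*$, then $\rho(\kappa)$ is the option chosen at $\kappa$. Otherwise it is the state over which $\kappa$ lies. At most $k$ plan states lie over $*$. So some $X_0\in\mathcal A$ differs from $X(\rho(\kappa))$ for all $\kappa$ over $*$. Let
\[
\mathcal F'=(\mathcal F\setminus\{X_0\})\cup\{X_0\cup X: X\in\mathcal A\setminus\{X_0\}\}.
\]
This family of blocks still covers every state. Since $\mathcal A$ is an antichain, the added blocks are strictly larger than $X_0$. So $\mathcal F'$ is lexicographically smaller than $\mathcal F$, and we obtain a contradiction by showing that $\mathcal F'$ is winning.

While playing in $T_{\mathcal F'}$, the controller builds a path of $K$ from $\kappa_1$ with a delay of one step. After a finite outcome $q_1\cdots q_t$ with $t\geq2$, it has a path $\kappa_1\cdots\kappa_{t-1}$ with the same trace as $q_1\cdots q_{t-1}$, such that
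\begin{equation}\label{eq:inv}
q_t\in\Post(X(\rho(\kappa_{t-1}))).
\end{equation}
This holds for $t=2$. By (\ref{eq:inv}), $\rho(\kappa_{t-1})$ has a successor $r$ over $q_t$ in $R$. In turn, $\kappa_{t-1}$ has a successor $\kappa$ over $r$ in $K$.

\textbf{Case 1.} $X(r)\neq X_0$. The controller plays $X(r)$ and sets $\kappa_t=\kappa$.

\textbf{Case 2.} $X(r)=X_0$. Then $r\in C$, so $\kappa_{t-1}$ also has a successor $\kappa'$ over $*$. The controller plays $X(\rho(\kappa))\cup X(\rho(\kappa'))$. This block belongs to $\mathcal F'$ and covers $q_t$. The next state lies in $\Post(X(\rho(\kappa)))$ or in $\Post(X(\rho(\kappa')))$, and $\kappa_t$ is set to $\kappa$ or $\kappa'$ accordingly. Both have the observation $c=H(q_t)$.

In both cases the invariant is preserved. So every outcome has the trace of a path of $K$ from $\kappa_1$, and this trace lies in $W$. \qquad
\end{proof}

We can now prove the upper bound.

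\begin{theorem}\label{th:upper}
If $W$ has plan width at most $k$, then $\chr_W(n)\leq(n+1)^k$. Moreover, for $T$ and $q_0$ as above, the automaton can be chosen partial, defined along all outcomes of the strategy, and such that $H(q_0)\alpha\in W$ for every $\alpha\in\Sigma^\omega$ on which it runs forever.
\end{theorem}
\begin{proof}
Dilworth's theorem~\cite{Dil} states that a partial order, finite or not, whose antichains have at most $k$ elements is a union of $k$ chains. By Lemma~\ref{lem:antichain} we may apply it to the blocks of each observation. This splits $R\setminus\{r_0\}$ into $k$ classes such that, within a class, any two plan states with the same observation have comparable blocks.

The states of the automaton are the initial state $\{r_0\}$ and the non-empty sets $Y\subseteq R\setminus\{r_0\}$ having at most one element in each class. If the classes have sizes $n_1,\ldots,n_k$, then $\sum n_i\leq kn$. So the number of states is
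\[
\prod_{i=1}^k(n_i+1)\leq(n+1)^k.
\]
To obtain $\mu(Y,c)$, consider the successors of elements of $Y$ that have observation $c$. From each class that contains some of them, keep one whose block is largest. If there is no such successor, $\mu(Y,c)$ is undefined.

Every element of $\mu(Y,c)$ is a successor of an element of $Y$. Hence, if the automaton runs forever on $\alpha$, K\"onig's lemma gives a path of $R$ from $r_0$ with trace $H(q_0)\alpha$. This trace lies in $W$.

Let $g(q,Y)$ be a label $a$ such that $(q,a)\in X(r)$ for some $r\in Y$, whenever there is one. It remains to show that, along every outcome, the automaton is defined and such a label exists. This is true at the start. Suppose that $(q,a)\in X(r)$ with $r\in Y$, and let $q'\in\Post(q,a)$. Then $r$ has a successor $r'$ over $q'$, and $X(r')$ covers $q'$. The set $\mu(Y,H(q'))$ contains a plan state whose block includes $X(r')$, and therefore covers $q'$ as well. \qquad
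\end{proof}

Adding a start state and a rejecting sink turns this automaton into a total B\"uchi automaton in the sense of~\cite{ZZY}. It accepts a subset of $W$ that can still be enforced from $q_0$.

One step of a system contains a choice of each player, whereas one edge of an arena contains only one choice. So the version for arenas needs a short argument.

\begin{corollary}
If $\mathrm{GenMem}(W)\leq k$, then every arena with $n$ vertices has an optimal strategy with $O(n^k)$ states of chromatic memory. The constant depends only on $k$ and $|\Sigma|$.
\end{corollary}
\begin{proof}
Let $W'\subseteq(\Sigma^2)^\omega$ be $W$ read in pairs of letters. A system over $\Sigma^2$ becomes an arena if the controller moves from $q$ to $(q,a)$ with the first letter of $H(q)$, and the opponent moves into $\Post(q,a)$ with the second. Hence $W'$ has plan width at most $k$.

In a given arena, the plays of an optimal $k$-state strategy from the winning vertices are described by a graph with at most $kn$ vertices. Fix a pair of colours with which some such play begins. The colour sequences beginning with this pair are the traces of a system over $\Sigma^2$ with one option per state. This system has an initial state and at most $kn|\Sigma|^2$ further states, which record a vertex of the graph and the last pair of colours.

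Apply Theorem~\ref{th:upper} to each of these systems, combine the automata, and let the result read one letter at a time. We obtain a partial automaton with $O(n^k)$ states that runs forever on all the above colour sequences, and only on words of $W$. In the product of the arena with this automaton, the controller can keep the run defined from every winning vertex. This is a safety game, so a single memoryless strategy of the product does so. \qquad
\end{proof}

For safety specifications the bound becomes linear. The first claim in the proof is the lower bound argument of Colcombet, Fijalkow and Horn~\cite{CFH}.

\begin{theorem}\label{th:safety}
If $W$ is a safety specification of plan width at most $k$, then $\chr_W(n)\leq kn+1$.
\end{theorem}
\begin{proof}
Let $T$ and $q_0$ be as above. Let $U$ be the set of words of length at least 2 that begin with $H(q_0)$. For $u\in U$, let $\Win(u)$ consist of the states $q$ with $H(q)=u[end]$ from which $\{\alpha:u[1,|u|-1]\alpha\in W\}$ can be enforced. Write $u\preceq u'$ if $u[end]=u'[end]$ and if $u\alpha\in W$ implies $u'\alpha\in W$ for all ultimately periodic $\alpha$. This preorder is preserved by appending a letter.

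\textbf{Claim 1.} There are no $k+1$ pairwise incomparable words with the same last letter.

Otherwise take such words $u_0,\ldots,u_k$. For $i\neq j$, take an ultimately periodic $\alpha_{ij}$ with $u_i\alpha_{ij}\in W$ and $u_j\alpha_{ij}\notin W$. Consider the finite system in which the disturbance first chooses one of $k+1$ paths, which spell the words $u_j$ and end in a common state. There the controller chooses an index $i$, and then the disturbance chooses one of the words $\alpha_{ij}$. After $u_j$, the option $j$ wins and all other options lose. So $k+1$ plan states are needed over the common state, a contradiction.

\textbf{Claim 2.} If $u\preceq u'$, then $\Win(u)\subseteq\Win(u')$.

Let $q\in\Win(u)$. Add to $T$ a path that spells $u[1,|u|-1]$ and leads to $q$, and apply the assumption on $W$. We get a finite plan with a plan state over $q$, all of whose traces $H(q)\alpha$ satisfy $u\alpha\in W$. The ultimately periodic ones satisfy $u'\alpha\in W$. They are dense among all these traces and $W$ is closed, so $q\in\Win(u')$.

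By Dilworth's theorem, the words of $U$ with a given last letter split into $k$ chains. Discard the words with $\Win(u)=\emptyset$, and divide each chain into classes according to the value of $\Win$. By Claim~2, a chain for the letter $c$ yields at most $|H^{-1}(c)|$ classes. So there are at most $kn$ classes. Add the one-letter word $H(q_0)$ as a further class, comparable only with itself and with $\Win=\{q_0\}$. The classes are the states of the automaton, and the added class is initial.

Give each word $u$ in a class a \emph{profile}. It lists the class of $uc$, if there is one, for each letter $c$. For each $q\in\Win(u)$, it also lists a label $a$ such that $q'\in\Win(uH(q'))$ for all $q'\in\Post(q,a)$. A class is a chain and there are finitely many profiles. So each class has a profile that occurs in it at or below each of its members. We define $\mu$ and $g$ by these profiles.

We show by induction that, after a finite outcome with trace $u$ and last state $q$, the current class contains a word $u'\preceq u$ with $q\in\Win(u')$. This holds at the start. For the step, we may move $u'$ down within its class and assume that it has the chosen profile. Then the next state $q'$ lies in $\Win(u'H(q'))$. The word $u'H(q')$ lies in the next class, and $u'H(q')\preceq uH(q')$.

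By Claim~2, $\Win(u)$ is non-empty for every prefix $u$ of the trace of an outcome. So each such prefix extends to a word of $W$. Since $W$ is closed, the trace lies in $W$. \qquad
\end{proof}

\section{Lower bounds for the size of the automaton}
This section shows that the linear order in Theorem~\ref{th:safety} is attained, and that the degree in Theorem~\ref{th:upper} must grow with $k$.

We use the ordered set underlying Kozachinskiy's rope ladder~\cite{Koz2}, with different operations. Let $L=\mathbb{N}_0\times\{0,1\}$, where $(x,b)<(x',b')$ if and only if $x<x'$. We call $x$ the \emph{level} and $b$ the \emph{bit}. This order is well founded, and its antichains have at most two elements. Letters act on $L$ by partial maps $z\mapsto z\cdot c$:

$\bullet$ $+$ raises the level by one;

$\bullet$ $-$ lowers the level by one, and is undefined at level 0;

$\bullet$ $\flip$ changes the bit if the level is one of $4,16,64,\ldots$, and otherwise does nothing;

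$\bullet$ $?$ does nothing;

$\bullet$ $\test_b$, for $b\in\{0,1\}$, is undefined at $(0,1-b)$, and otherwise does nothing.

\noindent All these maps have the following property.
\begin{equation}\label{eq:mono}
\begin{gathered}
\text{If $z<z'$ and $z\cdot c$ is defined, then $z'\cdot c$ is defined,}\\
\text{and the difference of the two levels is unchanged.}
\end{gathered}
\end{equation}
Thus a spare level makes the bit irrelevant, which keeps plans narrow. An automaton, however, must follow the level in order to know the bit.

To make this precise, take $d$ copies of $L$, called \emph{tracks}. Each starts at $(0,0)$, and track $j$ has its own letters $+_j$, $-_j$ and $\flip_j$. Let $w$ be such that $2w\in\{4,16,64,\ldots\}$. A finite word over these letters is \emph{admissible} if all levels stay in $\{0,\ldots,4w-1\}$. It is \emph{closed} if it is admissible and all levels end at 0.

\begin{lemma}\label{lem:count}
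Consider a memory automaton with fewer than $(3w/4)^d$ states, started in any state. There are two closed words which lead it to the same state and produce different vectors of bits.
\end{lemma}
\begin{proof}
Suppose not, and let $M$ be the set of states. Call $(m,x)$ a \emph{configuration} if some admissible word leads to the state $m$ and the vector of levels $x$. All such words produce the same vector of bits $\varphi(m,x)$, because a common sequence of letters $-_j$ makes them closed.

A \emph{cube} is a set $a+\{0,\ldots,w-1\}^d$ with corner $a\in\{0,\ldots,3w\}^d$. Let $t$ be the largest number of configurations that have the same state and whose levels lie in one cube. Since $4^d$ cubes cover all vectors of levels, there are at most $4^dt|M|$ configurations.

Let $t$ be attained by the configurations $(m',a'+y)$ with $y\in Y$, where $a'$ is a corner and $Y\subseteq\{0,\ldots,w-1\}^d$. Let $Y_j$ be the $j$-th projection of $Y$. Given a corner $a$ and subsets $E_j\subseteq Y_j$, form a word as follows. Letters $+_j$ and $-_j$ move the corner, starting from $a'$ and staying in $\{0,\ldots,3w\}^d$. For each $j$ and each $\xi\in E_j$, the word brings coordinate $j$ of the corner to $2w-\xi$ and applies $\flip_j$. Finally it brings the corner to $a$.

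When $\flip_j$ is applied, the levels of the cube on track $j$ lie strictly between $w$ and $3w$. The only power of 4 in this range is $2w$. So if the word leads from $m'$ to $m$, then each $(m,a+y)$ with $y\in Y$ is a configuration, and
\[
\varphi(m,a+y)_j\neq\varphi(m',a'+y)_j\quad\text{if and only if}\quad y_j\in E_j.
\]
For a fixed $a$, different choices of $(E_1,\ldots,E_d)$ therefore give different states $m$. Fixing one $y\in Y$, we obtain
\[
(3w+1)^d\prod_j2^{|Y_j|}\geq(3w)^d\prod_j|Y_j|\geq(3w)^dt
\]
distinct configurations $(m,a+y)$. Hence $|M|\geq(3w/4)^d$, a contradiction. \qquad
\end{proof}

Let $W_s$ be the set of infinite words over $\{+,-,\flip,?,\test_0,\test_1\}$ whose run from $(0,0)$ is defined forever. This is a safety specification.

\begin{theorem}\label{th:ladder}
(1) $W_s$ has uniform plans of width at most 2 in all systems, finite or not.

(2) The complement of $W_s$ has uniform plans of width at most 2 in all finite systems.

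(3) $\chr_{W_s}(n)=\Theta(n)$, and the lower bound holds on turn-based systems.
\end{theorem}
\begin{proof}
(1) Let $S_q$ be the set of $z\in L$ such that, from $q$, the controller can keep the run from $z$ defined forever. The plan states over $q$ are the minimal elements of $S_q$. At such an element $z$, choose a label $a$ with $z\cdot H(q)\in S_{q'}$ for all $q'\in\Post(q,a)$. The successor over $q'$ is a minimal element of $S_{q'}$ that is at most $z\cdot H(q)$. Start at a minimal element that is at most $(0,0)$. By (\ref{eq:mono}), the true run is always defined and at least the stored element.

(2) Give a state the weight $1$ if its observation is $+$, the weight $-1$ if it is $-$, and the weight 0 otherwise. Memoryless determinacy of mean-payoff games~\cite{EM} gives a set $Q_-\subseteq Q$ with two properties. On $Q_-$, a memoryless strategy stays in $Q_-$ and makes all cycles negative. From any other state, the disturbance can keep the weight of all finite outcomes at least $-|Q|$. Over $Q_-$, our plan is this memoryless strategy, which makes every run undefined.

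Now let $S_q$ be the set of $z$ such that, from $q$, the controller can make the run from $z$ undefined. By K\"onig's lemma this takes boundedly many steps. The least bound is the \emph{rank} of $(q,z)$. For $q\notin Q_-$, the set $S_q$ contains only levels at most $|Q|$. The plan states over such a $q$ are the maximal elements of $S_q$, or one dummy plan state if $S_q$ is empty.

At a maximal element $z$ with $z\cdot H(q)$ defined, choose a label $a$ such that all pairs $(q',z\cdot H(q))$ with $q'\in\Post(q,a)$ have smaller rank. For $q'\notin Q_-$, the successor is a maximal element of $S_{q'}$ that is at least $z\cdot H(q)$. All remaining choices are arbitrary.

Start at a maximal element that is at least $(0,0)$, and suppose that the true run is defined forever along some path. This path avoids $Q_-$. By (\ref{eq:mono}), the stored element is always at least the true one, and the next letter is defined on it. Each time the plan rounds strictly upwards, the difference of the levels grows. Stored levels are bounded, so this happens finitely often. Afterwards the rank decreases forever, which is impossible.

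(3) The upper bound is Theorem~\ref{th:safety}. For the lower bound, take a system whose states record a level in $\{0,\ldots,4w-1\}$ and the last letter. It starts at level 0 with observation $?$, and the disturbance generates any admissible word. At level 0, the disturbance may instead move to a further state with observation $?$. There the controller chooses between two absorbing states with observations $\test_0$ and $\test_1$.

This system is turn-based and has $O(w)$ states. The controller enforces $W_s$ by naming the current bit. By Lemma~\ref{lem:count} with $d=1$, a strategy based on an automaton with fewer than $3w/4$ states names the wrong bit after some closed word. Consecutive values of $w$ differ by a factor of 4, so $\chr_{W_s}(n)=\Omega(n)$. \qquad
\end{proof}

To reach degree $d$, we make the automaton follow $d$ tracks at once, while each state of the system stores the level of only one. The state will contain a leaf of a binary tree. This leaf determines which track matters, and it is not observed.

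Fix $d\geq1$ and put $h=d-1$. A \emph{leaf} is a binary word of length $h$. A \emph{node} is a non-empty binary word of length at most $h$, and its \emph{parent} is obtained by deleting its last letter. A \emph{challenge} is either a node or a symbol $\ell^*$, where $\ell$ is a leaf. Each leaf $p$ determines $d$ challenges
\[
c_j(p)=p[1,j-1]\,(1-p[j])\quad(1\leq j\leq h),\qquad c_d(p)=p^*.
\]
The alphabet consists of $?$, the letters of the $d$ tracks, and \emph{separators} $\#(\mathbf b,v,p)$. Here $\mathbf b\in\{0,1\}^d$, $v$ is a node or the symbol $\emptyset$, and $p$ is a leaf.

An \emph{episode} is the factor between two consecutive separators. Its \emph{type} is the leaf $p$ of the opening separator, and its \emph{answer} is the vector $\mathbf b$ of the closing separator. For each $j$, apply its letters of track $j$ to $(0,0)$. The challenge $c_j(p)$ \emph{fails} in the episode if the result is undefined or equals $(0,1-\mathbf b_j)$. It has a \emph{surplus} if the result has positive level.

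A separator containing a node $v$ with parent $u$ is an \emph{audit of $v$ at $u$}. The audit is \emph{bad} if $v$ has failed in some episode since the previous audit at $u$ (or since the start), including the episode just closed.

\begin{definition}\label{def:Wd}
The specification $W_d$ consists of the words satisfying at least one of the following conditions:

(a) for some leaf $\ell$, the challenge $\ell^*$ fails finitely often;

(b) some node fails finitely often and has a surplus infinitely often;

(c) for some $u$, there are infinitely many audits at $u$, and finitely many of them are bad.
\end{definition}

The specification $W_d$ is prefix-independent. A word with finitely many separators satisfies (a). To bound the plan width of $W_d$ we introduce one more notion.

\begin{definition}\label{def:monitor}
A monitor $\mathcal M$ of breadth $k$ consists of a countable well-founded partial order $P$ whose antichains have at most $k$ elements, a partial map $\delta:P\times\Sigma\to P$, and a set $\Gamma\subseteq P\times\Sigma$.

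A run on $\alpha\in\Sigma^\omega$ is an infinite sequence $z_t,z_{t+1},\ldots$ in $P$, starting at any time $t$ in any state, such that $\delta(z_i,\alpha[i])$ is defined and $z_{i+1}\leq\delta(z_i,\alpha[i])$ for all $i\geq t$. Step $i$ is lossy if this inequality is strict, and good if $(z_i,\alpha[i])\in\Gamma$. A run without lossy steps is exact.

Let $E(\mathcal M)$ be the set of words having an exact run with infinitely many good steps. Let $E^+(\mathcal M)$ be the set of words having a run with infinitely many steps that are good or lossy. We require that every exact run on a word of $E(\mathcal M)$ has infinitely many good steps.
\end{definition}

The following lemma is close to the product bound for unions of objectives in~\cite{CO2}. Its proof follows the classical induction for Rabin games~\cite{Zie}.

\begin{lemma}\label{lem:monitor}
Let $\mathcal M_1,\ldots,\mathcal M_r$ be monitors of breadths $k_1,\ldots,k_r$. Suppose that $W=\bigcup_iE(\mathcal M_i)=\bigcup_iE^+(\mathcal M_i)$. Then $W$ has uniform plans of width at most $k_1\cdots k_r$ in all finite systems.
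\end{lemma}
\begin{proof}
The proof is given in Appendix A. \qquad
\end{proof}

\begin{lemma}\label{lem:width}
There is a constant $k$, depending on $d$, such that $W_d$ has uniform plans of width at most $k$ in all finite systems. For $d=1$ we may take $k=2$.
\end{lemma}
\begin{proof}
The state set of each monitor below is a finite disjoint union of single points and copies of $L$, ordered only within each copy. A monitor \emph{follows} the challenge $c_j(p)$ in an episode of type $p$ by entering a copy of $L$ at $(0,0)$, applying the letters of track $j$, and checking the answer. It \emph{sees a failure} if its own value becomes undefined or ends at $(0,1-\mathbf b_j)$. By (\ref{eq:mono}), its value is at most the true one. This gives the following fact about a completely followed episode.

($\ast$) If the monitor sees no failure, then the challenge does not fail. If, in addition, it makes a lossy step or ends at a positive level, then the challenge has a surplus.

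We use three kinds of monitors.

$\bullet$ The monitor $\mathcal M_0$ has one state and is undefined on separators. All its steps are good.

$\bullet$ For a challenge $v$, the monitor $\mathcal M_v$ follows $v$ in the episodes that contain $v$, and waits in the others. It is undefined when it sees a failure. If $v=\ell^*$, all steps are good. If $v$ is a node, the good steps are those that read a separator at a positive level.

$\bullet$ For a binary word $u$ of length less than $h$, the monitor $\mathcal N_u$ stores a set $F\subseteq\{u0,u1\}$. An episode contains at most one of the challenges $u0$ and $u1$. If it contains one that is not in $F$, the monitor follows it, and adds it to $F$ on seeing a failure. At other times the monitor waits. On an audit of $v$ at $u$, after the answer has been checked, the monitor is undefined if $v\in F$, and otherwise empties $F$. The good steps are those that read an audit at $u$.

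The requirement in Definition~\ref{def:monitor} holds. Indeed, goodness depends on the state only for $\mathcal M_v$ with $v$ a node, and any two exact runs of this monitor agree once both have read a separator.

Every word of $W_d$ lies in one of the sets $E$. If it has finitely many separators, use $\mathcal M_0$. Otherwise start $\mathcal M_{\ell^*}$, $\mathcal M_v$ or $\mathcal N_u$ after a sufficiently late separator or audit, according as (a), (b) or (c) holds.

Since $E\subseteq E^+$, it remains to show that each $E^+$ is contained in $W_d$. We may assume that the word has infinitely many separators, which excludes $\mathcal M_0$. By ($\ast$), a word of $E^+(\mathcal M_v)$ satisfies (a) or (b).

Consider a run of $\mathcal N_u$ with infinitely many good or lossy steps. Suppose that there are infinitely many audits at $u$. After the first one read by the run, ($\ast$) shows that $F$ contains each child of $u$ that has failed since the latest audit at $u$. The run is infinite, so no later audit at $u$ is bad, and (c) holds. Suppose instead that there are finitely many audits at $u$. Then $F$ is eventually constant, and there are infinitely many lossy steps while some child $v\notin F$ is followed. By ($\ast$), this node satisfies (b).

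So Lemma~\ref{lem:monitor} applies. For $d=1$ there are no nodes, and the only challenge occurs in every episode. Its monitor has the state set $L$, and the bound is $1\cdot2$. \qquad
\end{proof}

Next we define the systems for the lower bound. For leaves $\ell$ and $p$, let $j(\ell,p)$ be the first position at which they differ, and let $j(p,p)=d$.

\begin{definition}
The turn-based system $T_w$ has the following states and transitions.

$\bullet$ The initial state $q_0$ has observation $?$. Its successors are all states $(\ell,p,0,\#(\mathbf 0,\emptyset,p))$.

$\bullet$ A state $(\ell,p,x,c)$, where $\ell$ and $p$ are leaves, $0\leq x<4w$ and $c\neq{?}$, has observation $c$. The disturbance may choose any letter of any track as the next observation. This keeps $\ell$ and $p$, and updates $x$ as the level of track $j(\ell,p)$, which must remain in range. If $x=0$, the disturbance may instead move to $\langle\ell,p\rangle$.

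$\bullet$ At $\langle\ell,p\rangle$, the controller chooses $b\in\{0,1\}$ and moves to $\langle\ell,p,b\rangle$. Both states have observation $?$.

$\bullet$ From $\langle\ell,p,b\rangle$, the disturbance moves to any $(\ell',p',0,\#(\mathbf b,v,p'))$ such that $\mathbf b_{j(\ell,p)}=b$ and one of the following holds:

(i) $\ell'=\ell$, and either $v=\emptyset$ or the parent of $v$ is not a prefix of $\ell$;

(ii) $v$ is a node, $v$ is a prefix of $\ell$, and the parent of $v$ is a prefix of $\ell'$.
\end{definition}

We call $\ell$ the \emph{hidden leaf}. For fixed $d$, the system $T_w$ has $O(w)$ states.

\begin{lemma}\label{lem:win}
The specification $W_d$ can be enforced in $T_w$ from $q_0$.
\end{lemma}
\begin{proof}
At $\langle\ell,p\rangle$, the controller names the true bit of track $j(\ell,p)$. The challenge $c_j(p)$ is a prefix of $\ell$ or equals $\ell^*$ only if $j=j(\ell,p)$. Hence, in an episode with hidden leaf $\ell$, neither $\ell^*$ nor any prefix of $\ell$ fails.

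If the hidden leaf is eventually constant, then (a) holds. Otherwise, let $u'$ be the longest word that is a prefix of the hidden leaf from some time on. The letter after $u'$ changes infinitely often, and each late change requires an audit at a prefix of $u'$. Let $u$ be the shortest prefix of $u'$ with infinitely many audits.

Between two consecutive late audits at $u$, the prefix $v$ of length $|u|+1$ of the hidden leaf is constant, so $v$ does not fail. Rule (i) does not apply to the second of these audits, so it is an audit of $v$. Thus it is not bad, and (c) holds. \qquad
\end{proof}

\begin{lemma}\label{lem:lose}
No strategy based on a memory automaton with fewer than $(3w/4)^d$ states enforces $W_d$ in $T_w$ from $q_0$.
\end{lemma}
\begin{proof}
Fix such a strategy. We build a word episode by episode, letting the types run cyclically through all leaves. The word built so far ends with a separator of some type $p$, and satisfies the following invariant. For every leaf $\ell$, it is the trace of a finite outcome whose last state has hidden leaf $\ell$. The word $?\,\#(\mathbf0,\emptyset,p)$ satisfies the invariant.

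The automaton is in the same state after all these finite outcomes. Starting from this state, Lemma~\ref{lem:count} gives two closed words that lead to a common state and produce different bits on some track. Either word can be generated with any hidden leaf $\ell$. The bit then named at $\langle\ell,p\rangle$ is the same for both words.

Every track equals $j(\ell,p)$ for some $\ell$. So, for one of the two words, some leaf $\ell$ is \emph{wrong}, meaning that the bit named at $\langle\ell,p\rangle$ differs from the true bit of track $j(\ell,p)$. We append this word, followed by $??$.

Choose a wrong leaf $\ell_0$ for which $j_0=j(\ell_0,p)$ is least. Let $\mathbf b$ agree with the true bits on the tracks $j<j_0$, and differ from them on the tracks $j\geq j_0$. Let $p'$ be the next type.

\textbf{Case 1.} $j_0=d$. We append $\#(\mathbf b,\emptyset,p')$. The only wrong leaf is $p$, so $\mathbf b$ agrees with the bit named for every hidden leaf. Each finite outcome continues by rule (i).

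\textbf{Case 2.} $j_0\leq h$. We append $\#(\mathbf b,v,p')$, where $v=\ell_0[1,j_0]=c_{j_0}(p)$. The parent of $v$ is $u=p[1,j_0-1]$. A leaf $\ell$ without the prefix $u$ has $j(\ell,p)<j_0$. So it is not wrong, and its finite outcome continues by rule (i). Every leaf with the prefix $u$ is reached from $\ell_0$ by rule (ii).

In both cases the invariant is preserved. By K\"onig's lemma, the resulting infinite word is the trace of an outcome.

In every episode of type $p$, the challenge $p^*$ fails, so (a) does not hold. There is never a surplus, so (b) does not hold. Every audit concerns a node that has just failed, so (c) does not hold. Hence the word is not in $W_d$. \qquad
\end{proof}

Lemmas~\ref{lem:width}, \ref{lem:win} and~\ref{lem:lose} together give the main result of this section.

\begin{theorem}\label{th:degree}
For every $d\geq1$, the prefix-independent specification $W_d$ has finite plan width and satisfies $\chr_{W_d}(n)=\Omega(n^d)$. The lower bound holds on turn-based systems. The plan width of $W_1$ is at most 2.
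\end{theorem}

\begin{corollary}
The specification $W_s$ solves Problems 1 and 3 of~\cite{Koz2}, and $W_1$ solves Problem 2. Moreover, a bounded amount of general memory suffices for $W_s$ in all arenas, finite or infinite, while no bounded amount of chromatic memory does.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:arena}, using Theorem~\ref{th:ladder}, Lemma~\ref{lem:width} and Theorem~\ref{th:degree}. \qquad
\end{proof}

\section{Conclusion and future work}
The growth in Problem~\ref{problem} is always polynomial, and no single degree bounds it for all specifications. For safety specifications the worst case is linear. So, for specifications of finite plan width, a design through a product automaton loses at most a polynomial factor against reactive plans, and such a loss can occur.

Our examples are not $\omega$-regular. This is unavoidable, because $\chr_W$ is bounded for every $\omega$-regular $W$~\cite{BL}. For LTL$_{-X}$ formulas, the content of Theorem~\ref{th:upper} is that its bound depends on the formula only through the plan width.

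Two questions are left open. The first is the optimal degree as a function of $k$. Theorem~\ref{th:upper} bounds it by $k$, whereas our bound on the plan width of $W_d$ is doubly exponential in $d$. The second is whether $\chr_W$ can be unbounded when $W$ is prefix-independent and both $W$ and its complement have finite plan width.

\appendix
\section*{Appendix A}
We prove Lemma~\ref{lem:monitor}. In this appendix, successor sets may be empty. Outcomes are still infinite sequences, so reaching an empty successor set never harms the controller. Note that the sets $E(\mathcal M_i)$ and $E^+(\mathcal M_i)$ are prefix-independent.

Let $I\subseteq\{1,\ldots,r\}$ and $\beta\subseteq Q\times Q$. Put $E_I=\bigcup_{i\in I}E(\mathcal M_i)$, $E_I^+=\bigcup_{i\in I}E^+(\mathcal M_i)$ and $k_I=\prod_{i\in I}k_i$. An infinite sequence of states is \emph{accepted} if it makes infinitely many steps in $\beta$ or has its trace in $E_I$. It is \emph{weakly accepted} if the same holds with $E^+_I$ in place of $E_I$.

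\textbf{Claim.} \emph{Suppose that acceptance can be enforced from every state of a finite system $T$. Then $T$ has a plan with at least one and at most $k_I$ plan states over each state, all of whose infinite paths are weakly accepted.}

The lemma follows from the claim with $I=\{1,\ldots,r\}$ and $\beta=\emptyset$. To see this, restrict the system to the states from which $W$ can be enforced, and to the options that stay among them. By prefix-independence, enforcing strategies use only these options.

We prove the claim by induction on $|I|$ and, for fixed $I$, on $|Q|$. It is trivial if $Q$ is empty. Let $T^\circ$ arise from $T$ by deleting the steps in $\beta$.

\textbf{Step 1.} We find a non-empty plan $R_1$ for $T^\circ$, of width at most $k_I$, all of whose infinite paths have traces in $E_I^+$.

If some option has no successor in $T^\circ$, a single plan state with this option will do. So assume that there is no such option. From every state of $T^\circ$, the controller can enforce $E_I$. For $i\in I$, let $S_i$ be the set of pairs $(q,z)$ such that, in $T^\circ$ from $q$, it can enforce $E_I$ while keeping the exact run of $\mathcal M_i$ from $z$ defined forever.

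Suppose that all $S_i$ are empty. Fix a strategy $f$ that enforces $E_I$ from some state. Enumerate the triples $(t,i,z)$ consisting of a time, an index in $I$ and a state of $\mathcal M_i$. We extend a finite outcome $s$ of $f$ once for each triple. First make $s$ longer than $t$. Suppose that the exact run of $\mathcal M_i$, started in $z$ at time $t$, reaches the last position of $s$ in a state $z'$. The continuation of $f$ after $s$ enforces $E_I$, and $(s[end],z')\notin S_i$. So we can extend $s$ to a finite outcome on which this run becomes undefined. In the limit we get an outcome on which no monitor in $I$ has an exact run. This contradicts the choice of $f$.

Fix $i$ with $S_i\neq\emptyset$, and let $\delta$ be the transition map of $\mathcal M_i$. We define a finite system $T'$. Its states are the pairs $(q,z)$ in which $z$ is minimal subject to $(q,z)\in S_i$, and their observation is $H(q)$. There are at most $k_i$ of them for each $q$.

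The options at $(q,z)$ are the options $a$ of $q$ such that $(q',\delta(z,H(q)))\in S_i$ for all successors $q'$ of $(q,a)$ in $T^\circ$. For each such $q'$, the option has one successor $(q',z')$, where $z'\leq\delta(z,H(q))$ is a minimal element fixed in advance for the triple $(q,z,q')$. Along any path of $T'$, the second components form a run of $\mathcal M_i$. Let $\beta'$ consist of the steps of $T'$ at which this run is good or lossy.

In $T'$, the controller can enforce acceptance with respect to $I\setminus\{i\}$ and $\beta'$ from every state. From $(q,z)$, it follows a strategy witnessing $(q,z)\in S_i$. After each lossy step, it restarts with a witness for the new state. By prefix-independence, witnesses choose only options of $T'$.

An outcome with infinitely many lossy steps is accepted. Any other outcome eventually follows a single witness and an exact run, so its trace lies in $E_I$. If the trace lies in $E_{I\setminus\{i\}}$, the outcome is accepted. Otherwise the trace lies in $E(\mathcal M_i)$. Then the exact run has infinitely many good steps by Definition~\ref{def:monitor}, and the outcome is accepted again.

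The induction hypothesis gives a plan for $T'$ of width at most $k_I/k_i$. Forgetting the second components of the states, we regard it as a plan $R_1$ for $T^\circ$ of width at most $k_I$. Each of its infinite paths has its trace in $E^+_{I\setminus\{i\}}$ or makes infinitely many steps in $\beta'$. In the latter case the trace lies in $E^+(\mathcal M_i)$. This completes Step~1.

\textbf{Step 2.} Let $Z\neq\emptyset$ be the set of states over which $R_1$ has a plan state. Delete $Z$ from $T$ and from all successor sets. Acceptance can still be enforced from every remaining state, since deleting successors only removes outcomes. The induction hypothesis on $|Q|$ gives a plan $R_2$ for the remaining system.

Take the union of $R_1$ and $R_2$, and supply each missing successor by any plan state over the required state. The added steps either are steps in $\beta$ that leave a plan state of $R_1$, or lead from $R_2$ to $R_1$. So an infinite path with finitely many steps in $\beta$ is eventually a path of $R_1$ or eventually a path of $R_2$. In both cases it is weakly accepted. This proves the claim, and hence Lemma~\ref{lem:monitor}.

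\end{document}
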